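# ASYNCHRONOUS MULTISPLITTING SOR WITH RANDOM TIMINGS ATTAINS YOUNG'S ORDER OF CONVERGENCE ON STRIP PARTITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asynchronous multisplitting SOR method, without overlap and with one sweep per update, is analyzed for a class of symmetric block tridiagonal matrices containing the five-point Laplacian. The unknowns are divided into strips, and the update times are independent exponential variables with comparable means. A mean-square rate of convergence, with constants independent of the number of processors, is proved when $\omega$ is close to 2 and each strip has at least a constant multiple of $1/(2-\omega)$ grid lines. For the Laplacian this rate has the order of sequential SOR. On an $N\times N$ grid with a fixed number of comparable strips, $O(N)$ sweeps per digit suffice. No synchronous non-stationary version satisfies the same estimate. Whatever $\omega\in(0,2)$ and the numbers of local sweeps, a uniform energy-norm bound with a mesh-independent prefactor requires a time constant of order at least $N^{5/4}$, and at least $N^2$ if these numbers are bounded. For a slightly perturbed two-strip Laplacian, the gap between $N$ and $N^2$ also appears in the spectral radius of the standard synchronous method.

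**Key words.** non-stationary multisplitting methods, SOR method, asynchronous algorithms, random delays, rate of convergence.

**AMS subject classifications.** 65F10, 65N22, 65Y05.

## 1. Introduction

We consider the parallel solution of a linear system

$$Ax=b \tag{1.1}$$

by the multisplitting technique of O'Leary and White [16], with SOR as the local method; see Frommer and Mayer [10]. The unknowns are divided among $r$ processors. Let $P_j$ be one SOR sweep, with parameter $\omega$, over the unknowns of processor $j$, and let $E_j$ be the diagonal projection onto them. The synchronous non-stationary method is

$$x^{(l+1)}=\sum_{j=1}^rE_jP_j^{q(l,j)}x^{(l)},\qquad l=0,1,2,\dots, \tag{1.2}$$

and $q(l,j)=1$ gives the standard method. The asynchronous version, in the model of Bru, Elsner and Neumann [4], is

$$x^{(l+r_l)}=(I-E_{j_l})x^{(l+r_l-1)}+E_{j_l}P_{j_l}^{q(l,j_l)}x^{(l)}. \tag{1.3}$$

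Here processor $j_l$ makes the $l$th update, and its next update has index $l+r_l$.

Fuster, Migallón and Penadés [11] proved that both schemes, and their AOR extensions, converge for H-matrices when $0<\omega<2/(1+\rho)$ and $\{j_l\}$ is regulated. Here $\rho$ is the spectral radius of the modulus of the Jacobi matrix. For Laplace's equation on an $N\times N$ grid this allows only $\omega<1+O(N^{-2})$. The reason for using SOR, however, is Young's choice $\omega=2-O(N^{-1})$, which lowers the number of sweeps from order $N^2$ to order $N$ [19]. In the experiments of [11], moreover, scheme (1.3) with $q(l,j)=1$ took less time than every synchronous non-stationary scheme. Two questions arise. Does Young's acceleration survive asynchrony? And does asynchrony only save idle time, or can it also save sweeps?

The criterion of Chazan and Miranker [6] for arbitrary delays does not reach the accelerated range. Chow, Frommer and Szyld [7] met this obstacle for the second order Richardson method. They observed nevertheless that the optimal parameters work asynchronously when there are few threads. Avron, Druinsky and Gupta [1], and recently Carson and Ma [5], obtained rates for randomized asynchronous relaxation, which are of Gauss–Seidel order. Hannah and Yin [15] gave conditions under which asynchronous and synchronous iteration counts are essentially equal. Wolfson-Pou and Chow [17] showed that asynchronous Jacobi can converge when Jacobi does not. Accelerated rates with delays or random clocks are known for specially designed momentum methods [9], [13], [14], while the classical momentum methods lose their acceleration when the whole gradient has a fixed delay [13]. We know of no accelerated rate for asynchronous SOR itself on non-overlapping blocks.

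We answer both questions for strip partitions of the model problem, with exponentially distributed update times. Theorem 4.2 shows that (1.3) with $q(l,j)=1$ then has the order of convergence of sequential SOR, provided that $2-\omega$ is small and the strips are thick compared with $1/(2-\omega)$. Theorem 5.1 shows that no choice of $\omega\in(0,2)$ and $q(l,j)$ in (1.2) satisfies the same estimate, even if synchronization costs nothing. Theorem 5.2 gives a corresponding statement on spectral radii, for the standard method and a perturbed matrix. These lower bounds concern (1.2) only. Other synchronous methods, such as that of Xie and Adams [18], keep Young's rate by reordering the unknowns and communicating within a sweep.

The proofs use Garabedian's view of SOR as a damped wave equation [12]. For $\omega$ near 2, the line next to a cut almost copies the values read across the cut. Under (1.2) the two sides therefore keep exchanging their values, and each exchange sends out a wave. Under (1.3) a processor sometimes updates twice in a row, and the two values merge.

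Section 2 contains notation and a study of one strip. Section 3 describes the random model, Section 4 proves the convergence theorem, and Section 5 makes the comparison with the synchronous methods.

## 2. Preliminaries

We write $|y|$ for the Euclidean norm. Throughout,

$$A=\operatorname{tridiag}[-I,C,-I],\qquad C=dI-L-L^T, \tag{2.1}$$

has $J\times J$ real blocks of order $K$, with $d$ a scalar and $L$ strictly lower triangular. Put $G=C-2I$ and $S=(L^T-L)/2$. We assume that, for some $\gamma\ge1$,

$$G\succeq O,\qquad \|C\|\le\gamma,\qquad |Sy|^2\le\gamma\,y^TGy\quad\text{for all }y. \tag{2.2}$$

For the five-point Laplacian, $C=\operatorname{tridiag}[-1,4,-1]$ and $S$ is a central difference, so (2.2) holds with $\gamma=6$. It holds likewise for the lexicographically ordered seven-point Laplacian on a cylinder of any cross-section. The notation $X\lesssim Y$ means $X\le cY$ with $c$ depending only on $\gamma$.

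The blocks $x_1,\dots,x_J$ of a vector are called *lines*. With $x_0=x_{J+1}=0$,

$$\|x\|_A^2=\sum_{i=1}^Jx_i^TGx_i+\sum_{i=0}^J|x_{i+1}-x_i|^2. \tag{2.3}$$

Processor $j$ owns a *strip* $x_{[j]}$ of consecutive lines, with diagonal block $A_j$. The two lines adjacent to a *cut* between strips are its *ports*. If $a$ is a port, $a'$ is the opposite one. The matrix $B_a$ inserts a line at the position of $a$.

We always work with errors, so $b=0$. For $0<\omega<2$ put

$$\varepsilon=d\Big(\frac1\omega-\frac12\Big),\qquad M=\frac d\omega I-L=\frac12C+S+\varepsilon I.$$

A sweep is given by $M(x_i^+-x_i)+Cx_i=x_{i-1}^++x_{i+1}$. At each port $a$, the missing neighbor is replaced by a given *ghost value* $u_a$. In matrix form,

$$M_j(x_{[j]}^+-x_{[j]})+A_jx_{[j]}=\sum_aB_au_a,\qquad M_j+M_j^T=A_j+2\varepsilon I, \tag{2.4}$$

where $a$ runs over the ports of strip $j$. The matrix $M_j$ is block lower bidiagonal, with blocks $M$ and $-I$. Let $|x|_j^2$ be the sum of the terms of (2.3) that belong to strip $j$ and do not cross a cut.

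**Lemma 2.1.**
(a) *If only $x_{[j]}$ is changed, by a vector $\Delta$ with $M_j\Delta=-(Ax)_{[j]}+h$, then $\|x\|_A^2$ changes by $-2\varepsilon|\Delta|^2+2h\cdot\Delta$.*
(b) *The sweep (2.4) lowers the local energy $|x|_j^2+\sum_a|u_a-x_a|^2$ by $2\varepsilon|x_{[j]}^+-x_{[j]}|^2$.*

*Proof.* Expand the quadratic forms and use the second relation in (2.4). This is the classical SOR energy identity; see [19]. □

The next lemma describes the response of a thick strip to its ghost values. The variable $z$ represents a delay of one sweep.

**Lemma 2.2.** *Let $0<\varepsilon\le1$, $0\le\nu\le\varepsilon^2$, and let $G+\nu I$ be positive definite. Put*

$$\Pi(z)=(1-z)(S+\varepsilon I)+\tfrac12(1+z)(C+\nu I).$$

*There is a matrix function $m(z)$, holomorphic near the closed unit disc and with real Taylor coefficients, such that $\Pi m=I+zm^2$. For $|z|=1$ it is normal and $\|m\|<1$. Moreover, with $s=|1-z|$ and $\ell(y)=|y|^2-|my|^2$, the following hold for $|z|=1$ and $y\in\mathbb C^K$:*

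(a) $\operatorname{Re}\,y^*(1-z)my\ge0$;

(b) $\nu|y|^2\lesssim\ell(y)$;

(c) $|(I-m)y|^2+y^*Gy\lesssim\ell(y)+s^2|my|^2$;

(d) $|Gy|^2\lesssim\ell(y)+s^4|y|^2$;

(e) $|(I-m)y|^2\le|y|\,\big(|Gy|+s|Sy|+(\varepsilon s+\nu)|y|\big)$.

*Proof.* Let $z=\zeta^2$, $|z|\le1$, $z\ne1$, $t\in[-2,2]$ and $|y|=1$. Then

$$\operatorname{Re}\frac{y^*\Pi y}{1-z}>\frac{1-|z|^2}{|1-z|^2}\ge\frac{t(1-|z|)\operatorname{Re}\zeta}{|1-z|^2}=\operatorname{Re}\frac{t\zeta}{1-z}.$$

Hence $\Pi-t\zeta I$ is nonsingular. This also holds for $z=1$. The function

$$m=\frac1{2\pi}\int_{-2}^2(\Pi-t\zeta I)^{-1}\sqrt{4-t^2}\,dt$$

is even in $\zeta$, so it is holomorphic in $z$, and its coefficients are real. It equals $\zeta^{-1}\kappa(\Pi/\zeta)$, where $\kappa(w)$ is the root of $\kappa+\kappa^{-1}=w$ with $|\kappa|<1$. This gives $\Pi m=I+zm^2$.

On the circle take $\zeta=e^{-i\vartheta}$ with $|\vartheta|\le\pi/2$. Then $s=2|\sin\vartheta|$ and

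$$\Pi/\zeta=H+2i\varepsilon\sin\vartheta\,I,\qquad H=\cos\vartheta\,(C+\nu I)+2i\sin\vartheta\,S.$$

Since $H$ is Hermitian, $m$ is normal and $\|m\|<1$. By (2.2), for $s\le1$,

$$H-2I\succeq\tfrac14G+\big(\tfrac12\nu-(1+\gamma)s^2\big)I. \tag{2.5}$$

Let $h$ be an eigenvalue of $H$, $w=h+2i\varepsilon\sin\vartheta$ and $\kappa=\kappa(w)$. As $|w|\lesssim1$, we have $|\kappa|\gtrsim1$. Also $h\le|\kappa|+|\kappa|^{-1}$ and $\operatorname{Im}w=-(|\kappa|^{-2}-1)\operatorname{Im}\kappa$. Therefore

$$(h-2)_++\varepsilon s\lesssim1-|\kappa|^2,\qquad \sin\vartheta\,\operatorname{Im}\kappa\le0. \tag{2.6}$$

The second relation gives (a), because $(1-z)/\zeta=2i\sin\vartheta$. It also gives

$$|\kappa-\zeta|^2\le|\kappa-\zeta|\,|\kappa-\bar\zeta|/|\kappa|=|w-2\cos\vartheta|. \tag{2.7}$$

Thus $|(I-m)y|^2\le|y|\,|(\Pi/\zeta-2\cos\vartheta\,I)y|$, which implies (e).

If $(1+\gamma)s^2\le\nu/4$, then $h-2\ge\nu/4$ by (2.5). Otherwise $\varepsilon s\gtrsim\nu$. In both cases (2.6) gives (b).

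Parts (c) and (d) are immediate for $s>1$, so let $s\le1$. By (2.5) and (2.6),

$$|h-2|\lesssim1-|\kappa|^2+s^2.$$

Together with (2.5)–(2.7) and $|y|^2=\ell(y)+|my|^2$, this proves (c). It also gives $|(H-2I)y|^2\lesssim\ell(y)+s^4|y|^2$. Finally,

$$|Gy|\lesssim|(H-2I)y|+s^2|y|+s|Sy|,\qquad |Sy|\lesssim|y|^{1/2}|Gy|^{1/2},$$

and Young's inequality yields (d). □

Since $m$ is a normal contraction, $\ell(my)\le\ell(y)$.

For a sequence $u[1],u[2],\dots$ write $\hat u=\sum_ku[k]z^k$. We let $mu$ and $zu$ denote the sequences with generating functions $m\hat u$ and $z\hat u$. Number the lines of a strip $i=1,2,\dots$ away from a cut, and define

$$Z_i=m^iu\ \text{ if the strip follows the cut},\qquad Z_i=z^{i-1}m^iu\ \text{ if it precedes the cut}. \tag{2.8}$$

When $\nu=0$ we have $\Pi=(1-z)M+zC$. In that case (2.8) gives the successive sweeps on a semi-infinite strip, started from zero, with ghost values $u[k]$. In both orientations the port line is $mu$.

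## 3. The asynchronous method

We consider (1.3) with $q(l,j)=1$.

**Algorithm 1.** (Asynchronous Multisplitting SOR).

> Given the shared vector $x=x^{(0)}$
> In processor $j$, $j=1$ to $r$, repeat without waiting
> &emsp;Read $x$
> &emsp;Compute $w_{[j]}=(P_jx)_{[j]}$
> &emsp;Write $x_{[j]}=w_{[j]}$.

Each processor reads at time 0 and immediately after each of its writes. The times from a read to the next write are independent and exponential. For processor $j$ they have rate $p_j$, where

$$\gamma^{-1}\le p_j\le\gamma. \tag{3.1}$$

This is the usual Poisson clock model; see, e.g., [2]. The indices $j_l$ are independent, with probabilities proportional to $p_j$, and the delays are unbounded. Processor $j$ makes on average $p_jt$ sweeps in time $t$.

Let $w(t)$ collect the results waiting to be written. Let $X_a$ and $Y_a$ be the lines of $w$ and $x$ at port $a$. An update of processor $j$ replaces $x_{[j]}$ by $w_{[j]}$, and then applies (2.4) to $w_{[j]}$ with ghost values $Y_{a'}$. Hence $(w,Y)$ is a time-homogeneous Markov process.

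For an adapted process $f$, let $\Delta_jf(t)$ be the jump it would make if processor $j$ updated at time $t$. Let $f'$ be its derivative between updates. The compensation formula for Poisson processes [3] gives

$$\mathbb Ef(T)-\mathbb Ef(0)=\mathbb E\int_0^T\mathcal Lf\,dt,\qquad \mathcal Lf=f'+\sum_jp_j\Delta_jf. \tag{3.2}$$

All our processes grow at most exponentially in the number of updates, so these expectations are finite. Put $\|f\|_T^2=\mathbb E\int_0^T|f|^2dt$, and write $\|f\|$ when $T=\infty$.

We say that $f$ *belongs to* $j$ if it changes only at the updates of $j$, and then we put $f^+=f+\Delta_jf$. If also $f(0)=0$, we identify $f$ with the sequence $f[k]$ of its values after these updates. In this case $\|f\|_T\le\|f^+\|_T$ by (3.2), and $p_j\|f^+\|_T^2$ is the expected sum of $|f[k]|^2$ over the updates before $T$. By Parseval's identity and the independence of the waiting times,

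$$\|f\|^2=\|f^+\|^2=p_j^{-1}\,\mathbb E\oint|\hat f|^2, \tag{3.3}$$

where $\oint$ is the mean over the unit circle. The same holds for other quadratic forms in $f$.

Finally, if $f(0)=0$ and both $\mathbb E|f|$ and $\mathbb E|\mathcal Lf|$ are integrable in time, then (3.2) gives

$$\mathbb E\int_0^\infty\mathcal Lf\,dt=0. \tag{3.4}$$

## 4. Convergence

We first study one cut between two semi-infinite strips. Its ports are called 1 and 2, and $p_a,\Delta_a$ refer to the owner of port $a$. The loop formed by the two strips has gain arbitrarily close to one. The lemma shows that the differences across the cut are nevertheless bounded uniformly.

**Lemma 4.1.** *There is $\varepsilon_0\in(0,1]$, depending only on $\gamma$, with the following property. Let $\varepsilon\le\varepsilon_0$ and $0<\nu\le\varepsilon^2$. For $a=1,2$, let $u_a$ belong to the owner of $a$, with $u_a(0)=0$. Put*

$$v_a=mu_a,\qquad y_a=zv_a,\qquad\sigma_a=u_a-v_a,\qquad\delta_a=v_a-y_a.$$

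*Suppose that*

$$u_a^+=y_{a'}+\psi_a,\qquad\psi_1+\psi_2=\mathcal Lg, \tag{4.1}$$

*where $\psi_1,\psi_2$ are predictable, $g$ is adapted, and $\Psi=\|\psi_1\|+\|\psi_2\|+\|g\|+\|\Delta_1g\|<\infty$. Then the quantities*

$$\Gamma=\|y_1-y_2\|+\sum_a(\|\sigma_a\|+\|\delta_a\|),\qquad\mathcal D=\sum_a(\|u_a\|^2-\|v_a\|^2)$$

*satisfy $\Gamma^2+\mathcal D\lesssim\Psi^2$.*

*Proof.* Let $\mu=\max_{|z|=1}\|m\|<1$. By causality,

$$\|y_a\|_T\le\|v_a^+\|_T\le\mu\|u_a^+\|_T\le\mu(\|y_{a'}\|_T+\Psi).$$

Hence all the norms in the statement are finite, and (3.4) applies below. Note that

$$\mathcal D=\sum_ap_a^{-1}\mathbb E\oint\ell(\hat u_a),\qquad\|(1-z)u_a\|=\|\delta_a+(1-z)\sigma_a\|\lesssim\Gamma. \tag{4.2}$$

*(i) The balance across the cut.* Since $\|v_a\|=\|y_a\|$, relation (4.1) gives

$$\mathcal D=\sum_a\|\psi_a\|^2+2\,\mathbb E\int_0^\infty\big(\mathcal Lg\cdot y_1+\psi_1\cdot(y_2-y_1)\big)dt.$$

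Also $\mathcal L(g\cdot y_1)=\mathcal Lg\cdot y_1+p_1(g+\Delta_1g)\cdot\delta_1$. By (3.4),

$$\mathcal D\lesssim\Psi^2+\Psi\Gamma. \tag{4.3}$$

*(ii) Merging.* An update at port $a$ acts by

$$(y_a,v_a)\mapsto(v_a,\ y_{a'}+\psi_a-\sigma_a^+).$$

Consider first this dynamics without the term $\psi_a-\sigma_a^+$. The four vectors $y_1,v_1,y_2,v_2$ are then always copies of their initial values. They all coincide once the updates $1,1,2,2$ have occurred in succession, which takes a mean time $\lesssim1$.

Let $V=|y_1-y_2|^2+|\delta_1|^2+|\delta_2|^2$, and let $Q$ be the expected integral of $V$ along this unforced dynamics. Then $Q$ is a quadratic form in the initial differences, $Q\lesssim V$, and the unforced generator maps $Q$ to $-V$. Restoring the forcing, we obtain

$$\mathcal LQ\le-\tfrac12V+O\Big(\sum_a|\psi_a-\sigma_a^+|^2\Big).$$

By (3.4),

$$\Gamma\lesssim\|\sigma_1\|+\|\sigma_2\|+\Psi. \tag{4.4}$$

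*(iii) Slow increments.* For $0<\eta\le1/(2\gamma)$ put

$$\eta_a=\eta/p_a,\qquad F_a(z)=\frac{\eta_a}{1-(1-\eta_a)z}.$$

On the unit circle, $|F_a|\le1$ and $s|F_a|\lesssim\eta$, and $|F_a|\gtrsim1$ when $s\le\eta$. If $f$ belongs to the owner of $a$, the average $\bar f=F_af$ satisfies

$$\Delta_a\bar f=\eta_a(f^+-\bar f),\qquad\mathcal L\bar f=\eta(f^+-\bar f).$$

Lemma 2.2(a), applied to $F_a\hat u_a$, and the identity $\operatorname{Re}(1-z)=s^2/2$ give

$$\mathbb E\int_0^\infty\big(\bar\delta_a\cdot\bar\sigma_a+\tfrac12|\bar\delta_a|^2\big)dt\ge0. \tag{4.5}$$

From the definitions and (4.1),

$$p_1\delta_1^+-p_2\delta_2^+=\mathcal L(v_1-v_2),\qquad\sum_a(2\delta_a^++\sigma_a^+)=\mathcal L\Big(\sum_a\delta_a/p_a\Big)+\psi_1+\psi_2.$$

Hence each of the processes

$$\xi=p_1\bar\delta_1-p_2\bar\delta_2\qquad\text{and}\qquad\xi=\sum_a(2\bar\delta_a+\bar\sigma_a)$$

satisfies an equation $\mathcal L\xi=\eta(\mathcal L\Xi+\psi-\xi)$. Here $\|\psi\|\le\Psi$, and $\Xi$ and its jumps have norms $\lesssim\Gamma$. The process $\xi_0=\xi-\eta\Xi$ satisfies $\mathcal L\xi_0=\eta(\psi-\eta\Xi-\xi_0)$, and its jumps have norms $\lesssim\eta\Gamma$. Applying (3.4) to $|\xi_0|^2$ gives

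$$\|\xi\|\lesssim\Psi+\sqrt\eta\,\Gamma.$$

We may therefore interchange $p_1\bar\delta_1$ and $p_2\bar\delta_2$, and replace $\bar\sigma_1+\bar\sigma_2$ by $-2(\bar\delta_1+\bar\delta_2)$, with errors of this size. This yields

$$\mathbb E\int_0^\infty\sum_ap_a\bar\delta_a\cdot\bar\sigma_a\,dt=-2\sum_ap_a\|\bar\delta_a\|^2+O(\Psi\Gamma+\sqrt\eta\,\Gamma^2).$$

Comparison with (4.5) shows that

$$\|\bar\delta_a\|^2\lesssim\Psi\Gamma+\sqrt\eta\,\Gamma^2. \tag{4.6}$$

*(iv) Components that are rough along the cut.* Use the same filters with a parameter $\theta\le1/(2\gamma)$ in place of $\eta$. We average $y_a$ in two ways. Let $\bar y=F_azy_a$, which samples $y_a$ just before the updates of $a$. Let $\tilde y$ be $F_{a'}$ applied to the values of $y_a$ at the updates of $a'$. Then

$$\mathcal L\bar y=\theta(y_a-\bar y),\qquad\mathcal L\tilde y=\theta(y_a-\tilde y).$$

The two averages never jump together. Hence

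$$\mathcal L|G(\bar y-\tilde y)|^2=-2\theta|G(\bar y-\tilde y)|^2+\frac{\theta^2}{p_a}|G(y_a-\bar y)|^2+\frac{\theta^2}{p_{a'}}|G(y_a-\tilde y)|^2.$$

By (3.4), $\|Gy_a\|^2\lesssim\theta^{-1}(\|G\bar y\|^2+\|G\tilde y\|^2)$.

Now $\bar y=F_az^2mu_a$, and $\|\tilde y-F_{a'}u_{a'}\|\le\Psi$ by (4.1). Lemma 2.2(d), (4.2) and $s|F_a|\lesssim\theta$ give

$$\|G\bar y\|^2+\|G\tilde y\|^2\lesssim\mathcal D+\theta^2\Gamma^2+\Psi^2.$$

Using (4.1) once more, we find for both ports that

$$\|Gu_a\|^2\lesssim\theta^{-1}(\mathcal D+\Psi^2)+\theta\Gamma^2. \tag{4.7}$$

*(v) Conclusion.* Suppose that $\varepsilon\le\eta^3$. On the arc $s\le\eta$, Lemma 2.2(c) gives

$$|\hat\sigma_a|^2\lesssim\ell(\hat u_a)+|F_a\hat\delta_a|^2,$$

where $F_a$ is the filter of (iii). For $s>\eta$ we use Lemma 2.2(e), the bound $|Sy|\lesssim|y|^{1/2}|Gy|^{1/2}$ and Young's inequality:

$$|\hat\sigma_a|^2\lesssim\eta^3|\hat u_a|^2+\eta^{-9}|G\hat u_a|^2\le\eta s^2|\hat u_a|^2+\eta^{-9}|G\hat u_a|^2.$$

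Take $\theta=\eta^{10}$. Combining these bounds with (4.2)–(4.4), (4.6) and (4.7), we obtain

$$\Gamma^2\lesssim\sqrt\eta\,\Gamma^2+\eta^{-19}(\Psi^2+\Psi\Gamma).$$

Fix $\eta$ small enough to absorb the first term, and put $\varepsilon_0=\eta^3$. Then $\Gamma\lesssim\Psi$, and (4.3) completes the proof. □

We can now prove the main result. Recall that $\varepsilon$ is comparable to $2-\omega$ when $\omega\ge1$.

**Theorem 4.2.** *Let $A$ satisfy (2.1) and (2.2), and let $\lambda$ be its smallest eigenvalue. Let Algorithm 1 run with independent exponential update times satisfying (3.1). There are positive constants $\varepsilon_0,\Lambda,c_0,c$, depending only on $\gamma$, such that the following holds. If $0<\varepsilon\le\varepsilon_0$ and every strip has at least $\Lambda/\varepsilon$ lines, then for every initial error $x(0)$ and all $t\ge0$,*

$$\mathbb E\|x(t)\|_A^2\le c_0e^{-ct/\tau}\|x(0)\|_A^2,\qquad\tau=\frac1\varepsilon+\frac\varepsilon\lambda. \tag{4.8}$$

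*Proof.* Let $n=\lceil\Lambda/\varepsilon\rceil$ and $\nu=n^{-2}$, where $\Lambda\ge4$ will be fixed in (ii). Until then no implied constant depends on $\Lambda$. We start $(w,Y)$ from an arbitrary state and put

$$\mathcal E=\|w\|_A^2+\sum_a|X_a-Y_a|^2,\qquad\mathcal E_0=\mathcal E(0).$$

We shall write $w=Z+R$. The part $Z$ carries the effect of the delays. The part $R$ is swept with current values, and a damper acts on it at each cut.

*(i) The decomposition.* Choose $\chi_i\in[0,1]$ with $\chi_0=\chi_1=1$ and $\chi_i=0$ for $i\ge n$, whose first and second differences are $O(n^{-1})$ and $O(n^{-2})$. Each port $a$ receives an input $u_a$, defined below. Place the lines $\chi_iZ_i$ given by (2.8) in the strip of $a$. Let $Z$ be the sum over all ports, and let $R=w-Z$.

In the notation of Lemma 4.1, the port lines of $Z$ and $R$ are $v_a$ and $\rho_a=X_a-v_a$. Put

$$e_a=\rho_a-Y_a+y_a.$$

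Since $Y_a^+=X_a$ and $y_a^+=v_a$, we have $e_a^+=\rho_a^+-\rho_a$.

Let $\beta_a>0$ solve $p_a\beta_a+\frac12\beta_a^2=1$. To each cut attach a process $\varphi$ with

$$\varphi(0)=0,\qquad\varphi'=-(\beta_1+\beta_2)\varphi,\qquad\Delta_a\varphi=\beta_ae_a^+.$$

The inputs are defined, one update at a time, by

$$u_a^+=Y_{a'}-\rho_{a'}+\varphi_a,\qquad\varphi_a=\beta_a\big(\varphi+\tfrac12\beta_ae_a^+\big). \tag{4.9}$$

This is a linear equation for $u_a^+$ with matrix $I+\frac12\beta_a^2m(0)$. It is uniquely solvable because $\frac12\beta_a^2<1$ and $\|m(0)\|\le1$.

The first relation in (4.1) holds with $\psi_a=\varphi_a-e_{a'}$. By the choice of $\beta_a$,

$$\psi_1+\psi_2=\sum_a(e_a^+-e_a)-\mathcal L\varphi=\mathcal Lg,\qquad g=\frac{e_1}{p_1}+\frac{e_2}{p_2}-\varphi.$$

So the second relation in (4.1) also holds.

Define the defect $f_j$ by $M_j\Delta_jZ+A_jZ_{[j]}=\sum_aB_au_a^++f_j^+$. Subtracting this from the sweep equation for $w$, we get

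$$M_j\Delta_jR=-(AR)_{[j]}-\sum_aB_a\varphi_a-f_j^+. \tag{4.10}$$

Up to a factor $z^{i-1}$, the contribution of port $a$ to $\hat f_j$ on the $i$th line from the cut is

$$m^{i-1}\Big[(\chi_i-\chi_{i-1})(I-zm^2)+(2\chi_i-\chi_{i-1}-\chi_{i+1})zm^2-\tfrac12\nu(1+z)\chi_im\Big]\hat u_a.$$

It vanishes for $i>n$. By Lemma 2.2(b) and (c), its squared norm is

$$\lesssim n^{-2}\big(\ell(\hat u_a)+s^2|\hat u_a|^2\big). \tag{4.11}$$

*(ii) The energy estimate.* For $T<\infty$ let

$$\Phi=\sum_{\text{cuts}}\big(\|\varphi\|_T^2+\mathbb E|\varphi(T)|^2\big)+\sum_a\big(\|e_a\|_T^2+\|e_a^+\|_T^2+\mathbb E|e_a(T)|^2\big).$$

To apply Lemma 4.1, continue the forcing at each cut beyond $T$ by $g(t)=e^{T-t}g(T)$ and $\psi_1=\psi_2=-g/2$. This does not change the inputs before $T$. The lemma, (4.2) and (4.11) give

$$\sum_{\text{cuts}}(\Gamma^2+\mathcal D)\lesssim\Phi,\qquad\sum_j\|f_j^+\|_T^2\lesssim\Phi/n. \tag{4.12}$$

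Since $\Delta_a|\varphi|^2=2\varphi_a\cdot e_a^+$, Lemma 2.1(a) and (4.10) give the exact identity

$$\mathcal L\Big(\|R\|_A^2+\sum_{\text{cuts}}|\varphi|^2\Big)=-2\sum_{\text{cuts}}(\beta_1+\beta_2)|\varphi|^2-2\sum_jp_j\big(\varepsilon|\Delta_jR|^2+f_j^+\cdot\Delta_jR\big). \tag{4.13}$$

This controls the terms of $\Phi$ that contain $\varphi$. The other terms are controlled in turn by

$$\sum_{a=1,2}|e_a^+|^2\lesssim\mathcal L|\varphi|^2+O(|\varphi|^2),\qquad\mathcal L|e_a|^2=p_a(|e_a^+|^2-|e_a|^2).$$

Integrate these relations, using $R(0)=w(0)$ and $e_a(0)=X_a(0)-Y_a(0)$. We obtain

$$\Phi+\varepsilon\sum_j\|\Delta_jR\|_T^2\lesssim\mathcal E_0+\frac1\varepsilon\sum_j\|f_j^+\|_T^2\lesssim\mathcal E_0+\frac{\Phi}{\varepsilon n}. \tag{4.14}$$

Now fix $\Lambda$ so large that the last term can be absorbed. Uniformly in $T$,

$$\Phi+\varepsilon\sum_j\|\Delta_jR\|_T^2+n\sum_j\|f_j^+\|_T^2\lesssim\mathcal E_0. \tag{4.15}$$

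Since $X_a-Y_a=e_a+\delta_a$ and $\Delta_aX_a=e_a^++\delta_a^+$, it follows that

$$\sum_a\big(\|X_a-Y_a\|^2+\|\Delta_aX_a\|^2\big)\lesssim\mathcal E_0. \tag{4.16}$$

By Lemma 2.1(a), $\Delta_j\|w\|_A^2\le2\sum_a\Delta_aX_a\cdot(Y_{a'}-X_{a'})$. Also $(X_a-Y_a)^+=\Delta_aX_a$. Hence (3.2) and (4.16) give

$$\mathbb E\,\mathcal E(t)\lesssim\mathcal E_0\qquad\text{for all }t. \tag{4.17}$$

*(iii) The time integral of the energy.* By Lemma 2.2(b) and (c), the lines (2.8) attached to port $a$ satisfy

$$\hat Z_i^*G\hat Z_i+|\chi_{i+1}\hat Z_{i+1}-\chi_i\hat Z_i|^2\lesssim\ell(\hat u_a)+s^2|\hat u_a|^2.$$

Across a cut, $\|v_1-v_2\|\le\Gamma$. Thus (2.3), (4.12) and (4.15) give

$$\mathbb E\int_0^T\|Z\|_A^2\,dt\lesssim n\mathcal E_0.$$

For $R$, multiply (4.10) by $R_{[j]}$ and sum over $j$. Let $W$ be the vector with strips $\Delta_jR$, and let port 1 precede port 2 at each cut. Then

$$\|R\|_A^2=-\sum_{i=1}^J(M^TR_i-R_{i+1})\cdot W_i-\sum_{\text{cuts}}\rho_2\cdot e_1^+-\sum_a\rho_a\cdot\varphi_a-\sum_jR_{[j]}\cdot f_j^+. \tag{4.18}$$

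We have $|R|^2\le\|R\|_A^2/\lambda$ and $M^T=I+\frac12G-S+\varepsilon I$. Therefore, by (2.2),

$$\sum_i|M^TR_i-R_{i+1}|^2\lesssim\Big(1+\frac{\varepsilon^2}\lambda\Big)\|R\|_A^2.$$

Comparing each port with the $n$ nearest lines of its strip gives

$$\sum_a|\rho_a|^2\lesssim\Big(n+\frac1{n\lambda}\Big)\|R\|_A^2.$$

The Cauchy–Schwarz inequality in (4.18) now yields

$$\|R\|_A^2\lesssim\Big(1+\frac{\varepsilon^2}\lambda\Big)|W|^2+\Big(n+\frac1{n\lambda}\Big)\sum_a\big(|e_a^+|^2+|\varphi_a|^2\big)+\frac1\lambda\sum_j|f_j^+|^2.$$

Integrate, and use (4.15), (4.16) and the fact that $n$ is comparable to $1/\varepsilon$. Letting $T\to\infty$, we find

$$\int_0^\infty\mathbb E\,\mathcal E(t)\,dt\lesssim\tau\mathcal E_0. \tag{4.19}$$

*(iv) Exponential decay.* We argue as in Datko [8]. By (4.17) and the Markov property, $\mathbb E\mathcal E(t)\lesssim\mathbb E\mathcal E(t')$ for $t'\le t$. Hence (4.19) gives $t\,\mathbb E\mathcal E(t)\lesssim\tau\mathcal E_0$. The expected energy is therefore halved, from any state, in a time $O(\tau)$. It follows that $\mathbb E\mathcal E(t)\lesssim e^{-ct/\tau}\mathcal E_0$.

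It remains to return to $x$. In Algorithm 1, $w(0)$ is obtained by one sweep from $x(0)$, so $\mathcal E_0\lesssim\|x(0)\|_A^2$ by Lemma 2.1(b). The terms $|Y_1-Y_2|^2$ of $\|x\|_A^2$ have sum $\lesssim\mathcal E$. For the other terms, $x_{[j]}^+=w_{[j]}$ gives

$$\mathbb E|x(t)|_j^2=e^{-p_jt}|x(0)|_j^2+\int_0^tp_je^{-p_j(t-t')}\,\mathbb E|w(t')|_j^2\,dt'.$$

Since $\tau\ge1$, (4.8) follows after decreasing $c$. □

**Remarks:**

1. For the five-point Laplacian and $1\le\omega<2$, Young's formula [19] shows that sequential SOR has an asymptotic rate of order $\min\{\varepsilon,\lambda/\varepsilon\}$. This is the order of $1/\tau$.
2. On an $N\times N$ grid with strips of at least $N/(2r)$ lines, the choice $\varepsilon=2r\Lambda/N$ gives $\tau=O(rN)$ once $N/r$ is large. On a long rectangle of large width $K$, with strips of at least $\Lambda K$ lines, the choice $\varepsilon=1/K$ gives $\tau=O(K)$ for any number of processors.
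3. For fixed $r$ the order $N$ is optimal. Take a smooth initial error that is discrete harmonic in the first half of the lines and has a fixed fraction of its energy in the first quarter. Each update lowers the index of the first altered line by at most one. So that quarter is unchanged for a number of updates proportional to $N$.
4. Inequalities (4.5) and (4.14) are passivity and small-gain arguments in the sense of Zames [20]. The constants have not been optimized, and the proof gives a very small $\varepsilon_0$. We make no claim for other timing distributions or for partitions with cross points.

## 5. The model problem

We now take $C=\operatorname{tridiag}[-1,4,-1]$, as in the experiments of [11]. Let $H^{(l)}$ be the iteration matrices of (1.2). Time is counted in sweeps, with no charge for communication:

$$t_0=0,\qquad t_{l+1}=t_l+\max_jq(l,j).$$

The analogue of (4.8), from every starting index, is

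$$\|H^{(l'-1)}\cdots H^{(l)}\|_A\le c_0e^{-(t_{l'}-t_l)/\tau}\qquad\text{for all }l'>l\ge0. \tag{5.1}$$

By Remark 2, Algorithm 1 satisfies the mean-square form of this bound with $\tau=O(N)$ and with $c_0$ independent of $N$.

**Theorem 5.1.** *Let $J=K=N$, and let there be $r\ge2$ strips of at least $N/(2r)$ lines each. Let $0<\omega<2$ and $q(l,j)\ge1$ be arbitrary, and suppose that (5.1) holds with $c_0\ge1$. Then for $N\ge N_0$,*

$$\tau\ge cN^{5/4}.$$

*If also $q(l,j)\le\bar q$ for all $l,j$, then $\tau\ge cN^2/\bar q$. The constants $c>0$ and $N_0$ depend only on $r$ and $c_0$.*

*Proof.* Implied constants may now depend on $r$ and $c_0$. By (2.3), every line satisfies $|x_i|\le\sqrt N\|x\|_A$.

*(i) For some $c_1>0$, any $\lceil c_1\sqrt N\rceil$ consecutive iterations take time $O(\tau)$.*

Start these iterations from the lowest eigenvector of $A$, with $\|x\|_A=1$. Both ports of the first cut have norm $\gtrsim\sqrt N$. By Lemma 2.1(b) and (5.1), after each iteration either port is within $c_0$ of the previous value of the other. If $c_1$ is small, both still have norm $\gtrsim\sqrt N$ at the end. Then $\|x\|_A\gtrsim1$, and (5.1) proves the claim.

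*(ii) If $\varepsilon N$ exceeds a sufficiently large constant, then $\tau\gtrsim\varepsilon N^2$.*

Let the first strip have $n_1$ lines. The smallest eigenvalue $\lambda_1$ of $A_1$ is of order $N^{-2}$. The equation

$$2\varepsilon\sinh\theta-4(\cosh\theta-1)=\lambda_1$$

has a root with $0<\theta\le\lambda_1/\varepsilon\lesssim1/N$. On the first strip define

$$g_{ik}=e^{\theta(i+k)}\sin\frac{\pi i}{n_1+1}\sin\frac{\pi k}{N+1},$$

and extend $g$ by zero. Substitution gives $g^TA_1=(1-e^{-2\theta})g^TM_1$. Moreover $\|g\|_A$ is of order one, and the last line of $g$ in the strip satisfies $|g_{n_1}|\lesssim N^{-1/2}$.

The functional $h(x)=g^TA_1x_{[1]}=g^TAx+g_{n_1}\cdot x_{n_1+1}$ therefore satisfies $|h(x)|\lesssim\|x\|_A$. A sweep with ghost value $u$ gives

$$h^+=e^{-2\theta}h+(1-e^{-2\theta})\,g_{n_1}\cdot u.$$

Start from $x^{(0)}=g$. By (5.1), $|g_{n_1}\cdot u|\lesssim1$ throughout, so each sweep changes $h$ by $O(\theta)$. Hence $\|x^{(l)}\|_A\gtrsim1$ as long as $t_l\le c_2\varepsilon N^2$, for a small $c_2>0$. For the last such $l$, (5.1) gives $t_l\lesssim\tau$, and (i) gives $t_{l+1}-t_l\lesssim\tau$. Thus $\varepsilon N^2\lesssim\tau$.

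*(iii) Put $k_0=\lceil c_0^2\rceil+1$ and $\varepsilon'=\varepsilon+1/N$. There is $c_3>0$ such that, if $\varepsilon'\le c_3$, any $k_0$ consecutive iterations take time more than $c_3/\varepsilon'$.*

Suppose that some $k_0$ consecutive iterations take time at most $c_3/\varepsilon'$, and number them from 0. Below, $o(1)$ denotes a quantity that tends to zero with $c_3$.

Let $\xi$ be the lowest unit eigenvector of $C$. Take $x^{(0)}$ to be zero outside the second strip. On that strip let it be the fixed point of (2.4) with ghost value $\xi$ at the first cut and zero at the other end. This fixed point minimizes the local energy. Comparison with a linear profile shows that its first line is $(1-O(1/N))\xi$. Also $\|x^{(0)}\|_A\le1$.

A sweep moves information by only one line in the direction of decreasing index. Since $c_3/\varepsilon'\le c_3N$, the two ports of the first cut respond to changes of their ghost values as in (2.8), with $\nu=0$.

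Let $\Theta_k$ be the $k$th Taylor coefficient of $(I-m)/(1-z)$. It gives the gap between ghost value and port after a step in the ghost value and $k+1$ sweeps. Lemma 2.1(b) shows that $\|\Theta_k\|\le1$. For $k<1/\varepsilon'$, Lemma 2.2(e) gives

$$|\Theta_k\xi|^2\le\oint|1+z+\dots+z^k|^2|(I-m)\xi|^2\lesssim\frac{k+1}{N^2}+\varepsilon'\log(k+2)=o(1).$$

Let $u_1^l,u_2^l$ be the ghost values of the first two strips at this cut in iteration $l$. Put $u_1^{-1}=0$ and $u_2^{-1}=\xi$. By superposition,

$$u_{a'}^{l+1}=u_a^l-\sum_{i=0}^l\Theta_{k(a,i,l)}(u_a^i-u_a^{i-1})+O(1/N),$$

with indices $k(a,i,l)<1/\varepsilon'$. By induction on $l\le k_0$, the pair $(u_1^l,u_2^l)$ alternates between $(\xi,0)$ and $(0,\xi)$, up to $o(1)$. Each of the $k_0$ changes of ghost value therefore raises the local energy of the first strip by $1+o(1)$.

At most $c_3/\varepsilon'$ lines of that strip become nonzero. By (2.8) and $\|m\|\le1$, the squared increments of each line have sum at most $\sum_i|u_1^i-u_1^{i-1}|^2\le2k_0$. By Lemma 2.1(b), the sweeps remove at most $4c_3k_0=o(1)$ of the energy. The final gap between ghost value and port is $o(1)$. Hence

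$$\|x^{(k_0)}\|_A^2\ge k_0-o(1)>c_0^2,$$

which contradicts (5.1).

*(iv) Conclusion.* Let $N$ be large. If $\varepsilon\ge N^{-3/4}$, then (ii) gives $\tau\gtrsim N^{5/4}$. Otherwise (i) and (iii) give $\tau\gtrsim\sqrt N/\varepsilon'\gtrsim N^{5/4}$.

This also proves the second claim when $\bar q>N^{3/4}$. If $\bar q\le N^{3/4}$, then (iii) forces $\varepsilon'\gtrsim1/\bar q$, and so $\varepsilon\gtrsim1/\bar q$. Now (ii) gives $\tau\gtrsim N^2/\bar q$. □

Theorem 5.1 concerns bounds with a fixed prefactor. It does not exclude faster asymptotic convergence after a transient that grows with $N$. A small change of the matrix produces a gap in the asymptotic rate as well. Define the symmetric matrix $A_\alpha$ by

$$x^TA_\alpha x=x^TAx+\alpha\sum_{\text{cuts}}|x_a-x_{a'}|^2.$$

For the model problem this raises the diffusion coefficient from 1 to $1+\alpha$ across the cuts, and $A_\alpha$ is still an M-matrix.

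**Theorem 5.2.** *There is $\alpha_0\in(0,1]$, depending only on $\gamma$, such that the following hold for $0<\alpha\le\alpha_0$.*

(a) *Theorem 4.2 remains true, with adjusted constants, for Algorithm 1 applied to $A_\alpha$.*

(b) *Consider the model problem with two strips of $n\times n$ points each, where $n$ is odd and sufficiently large in terms of $\alpha$. For every $\omega\in(0,2)$, scheme (1.2) with $q(l,j)=1$, applied to $A_\alpha$, has spectral radius at least $\exp(-120/(\alpha n^2))$.*

*Proof.* (a) A sweep of $w$ for $A_\alpha$ is a sweep for $A$ with ghost values

$$Y_{a'}+\alpha(Y_{a'}-X_a-\Delta_aX_a/\omega).$$

Keep all the definitions in the proof of Theorem 4.2. The right side of (4.10) gains the term $\alpha\sum_aB_a(\rho_{a'}-\rho_a-\frac12e_a^++h_a)$, where

$$h_a=y_{a'}-v_a-e_{a'}+\tfrac12e_a^+-(e_a^++\delta_a^+)/\omega.$$

By (4.12), $\sum_a\|h_a\|_T^2\lesssim\Phi$. Moreover

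$$2e_a^+\cdot(\rho_{a'}-\rho_a-\tfrac12e_a^+)=-\Delta_a|\rho_1-\rho_2|^2.$$

Thus (4.13) holds for $\|R\|_{A_\alpha}^2$, with the additional term $2\alpha\sum_ap_ah_a\cdot e_a^+$. This adds $O(\alpha\Phi)$ to the right side of (4.14), which is absorbed when $\alpha_0$ is small.

In (4.18) the left side becomes $\|R\|_{A_\alpha}^2$. The right side gains $\alpha\sum_a\rho_a\cdot(h_a-\frac12e_a^+)$, which is estimated like the terms $\rho_a\cdot\varphi_a$. The remaining steps use the SOR energy identity, now for $A_\alpha$, and the equivalence of the two energy norms.

(b) Let $\mathbf M$ be the block diagonal matrix of the local SOR splittings of $A_\alpha$. For $z\ne0$, the number $1/z$ is an eigenvalue of the iteration matrix if and only if $(1-z)\mathbf M+zA_\alpha$ is singular.

Restrict this matrix to vectors whose lines are multiples of an eigenvector of $L+zL^T$, with eigenvalue $\mu$. We obtain a tridiagonal matrix of order $2n$. Its diagonal entries are

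$$\varpi=(1-z)\varepsilon+2(1+z)-\mu,$$

increased by $\alpha'=\alpha((1-z)/\omega+z)$ at the two ports. The products of opposite off-diagonal entries are $z$ within the strips and $z^2(1+\alpha)^2$ across the cut. Its determinant is

$$(D_n+\alpha'D_{n-1})^2-z^2(1+\alpha)^2D_{n-1}^2, \tag{5.2}$$

where $D_{-1}=0$, $D_0=1$ and $D_k=\varpi D_{k-1}-zD_{k-2}$. Consider two cases.

*(i) $\varepsilon\le\alpha/3$.* Since $n$ is odd, we may take $\mu=0$. At $z=0$, (5.2) is positive. At $z=-1$ the ratios $\kappa_k=D_{k-1}/D_k$ satisfy

$$\kappa_0=0,\qquad\kappa_k=1/(2\varepsilon+\kappa_{k-1}).$$

This map is decreasing and its positive fixed point is less than one. Hence $\kappa_k<1$ for even $k$, and

$$0<D_n/D_{n-1}+\alpha'=2\varepsilon+\kappa_{n-1}+\alpha\varepsilon/2<1+\alpha.$$

So (5.2) is negative at $z=-1$ and vanishes in $(-1,0)$. The spectral radius exceeds one.

*(ii) $\varepsilon>\alpha/3$.* Take $z=e^{2\theta}$ with $0\le\theta\le1$, and $\mu=2e^\theta\cos(\pi/(n+1))$. The tridiagonal matrix is diagonally similar to a symmetric one, which is positive definite at $\theta=0$. Its leading principal submatrix of order $n-1$ has smallest eigenvalue

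$$\varpi-2e^\theta\cos(\pi/n)\le e^\theta\big(4\theta^2-2\varepsilon\theta+2\pi^2/n^2\big).$$

For large $n$ this is negative at $\theta=60/(\alpha n^2)$. By continuity, the whole matrix is singular at some smaller $\theta>0$. This gives the stated bound. □

For fixed $\alpha$ in this example, the standard synchronous method either diverges or needs asymptotically at least order $n^2$ sweeps per digit, whatever $\omega\in(0,2)$ is used. The same sweeps, performed at the random times of Algorithm 1 with $\varepsilon=\Lambda/n$, need $O(n)$.
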